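\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title[Linear interpolation of mixed H\"older functions]{The cost of preserving mixed H\"older regularity \\ in linear interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $d \ge 2$ and $0<\alpha<1$. Sparse grid interpolation is linear, and it increases the $\alpha$-mixed H\"older norm by at most a constant factor. We ask whether a more efficient set of nodes can have this property. For $\alpha > 1-1/d$, we prove that if $n$ points in $[0,1]^d$ admit a linear interpolation operator of bounded norm, then every method that samples at these points has worst case error
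$$
\gtrsim n^{-\alpha} (\log n)^{(d-1)(1+\alpha)} (\log\log n)^{-\alpha(d-2)},
$$
both for integration and for approximation in $L^p$, $1 \le p \le \infty$. This is the sparse grid rate, exactly when $d=2$ and up to the last factor when $d \ge 3$. For $\alpha \le 1-1/d$ we obtain a smaller power of $\log n$, which still rules out optimal cubature. We also show that, for $n$ independent uniformly random points, the logarithm of the least norm of a linear interpolation operator has order $\sqrt{\log n\log\log n}$ with high probability.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction}
A function on the unit square is $\alpha$-mixed H\"older when it is $\alpha$-H\"older continuous and its alternating sum over the corners of each axis parallel rectangle is bounded by a multiple of the area raised to the power $\alpha$. In higher dimensions, let $R \subseteq [0,1]^d$ be a product of $r$ intervals and $d-r$ points. Write $\delta_R f$ for the alternating sum of $f$ over the $2^r$ corners of $R$, and $|R|$ for the $r$-dimensional measure of $R$. When $r=0$, we take $\delta_R f$ to be the value of $f$ at the point $R$, and set $|R|=1$.

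\begin{definition}
The space $\mathcal{M}^\alpha$ consists of the functions $f:[0,1]^d \to \mathbb{R}$ for which
$$
\|f\| := \sup_R \frac{|\delta_R f|}{|R|^\alpha}
$$
is finite, where $R$ ranges over the boxes of all dimensions $0 \le r \le d$.
\end{definition}

Given the values of such a function on a finite set, we would like to fill in the remaining values linearly without losing regularity.

\begin{definition}
An \emph{interpolation operator} for a finite set $E \subset [0,1]^d$ is a linear map $Q : \mathcal{M}^\alpha \to \mathcal{M}^\alpha$ such that $Qf$ depends only on $f|_E$, and $Qf = f$ on $E$. We denote by $\lambda(E)$ the infimum of the norms of these operators.
\end{definition}

Throughout the paper $d \ge 2$ and $0<\alpha<1$. We write $A \lesssim B$ if $A \le CB$ for a constant $C$ that depends only on $d$, $\alpha$, and any other fixed exponents, and $A \sim B$ if $A \lesssim B \lesssim A$.

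\subsection{Motivation} \label{motivation}
For ordinary H\"older functions the analogue of $\lambda(E)$ is bounded independently of $E$, by the construction of Whitney \cite{Whitney}. The same is true for $C^{m,\omega}$ by a theorem of Fefferman \cite{Fefferman}, and for Sobolev spaces with $p>d$ by a theorem of Fefferman, Israel, and Luli \cite{FIL}. In those spaces, asking for bounded linear interpolation places no restriction on the nodes.

For mixed H\"older functions, the standard nodes are the sparse grids of Smolyak \cite{Smolyak}, see \cite{BG}. The error estimate in the next lemma goes back to Smolyak. The bound on the norm comes from the description of H\"older spaces by Faber coefficients, due to Ciesielski \cite{Ciesielski} in one variable; see Kamont \cite{Kamont} for several variables.

\begin{lemma}[Smolyak] \label{smolyak}
For each $m \ge 1$ there is a sparse grid of $n \sim 2^m m^{d-1}$ points with an interpolation operator $Q_m$ such that $\|Q_m\| \lesssim 1$ and
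\begin{equation} \label{sparserate}
\|f - Q_m f\|_{L^\infty} \lesssim n^{-\alpha} (\log n)^{(d-1)(1+\alpha)} \|f\|.
\end{equation}
\end{lemma}

We recall the proof in \S\ref{faber}. According to the recent preprint \cite{Sharp}, the exponents in \eqref{sparserate} cannot be improved in the uniform norm by any choice of nodes. For weaker measures of error, however, sparse grids are not optimal. The best cubature rules have error $\sim n^{-\alpha}(\log n)^{d-1}$, where the lower bound is due to Bakhvalov \cite{Bakhvalov}, see \cite[Chapter 8]{DTU}. For $\alpha>1/2$, the results of Dolbeault, Krieg, and Ullrich \cite{DKU} give least squares methods with $L^2$ error $\lesssim n^{-\alpha}(\log n)^{(d-1)(\alpha+1/2)}$. Unstructured nodes can also be used: Marshall \cite{Marshall1,Marshall2} showed that the randomized Kaczmarz algorithm approximates a fixed mixed H\"older function from $n$ random samples with $L^2$ error $n^{-\alpha}$, up to a power of $\log n$.

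The approximation in \cite{Marshall2} is piecewise constant, so it does not belong to the class that it approximates. This suggests two questions. Can random samples be interpolated linearly within the mixed H\"older class, with control of the norm? More generally, is there any set of nodes that is more efficient than a sparse grid and still has $\lambda(E) \lesssim 1$?

The closest earlier results that we know are the lower bounds of D\~ung and Ullrich \cite{DU} and Temlyakov \cite{Temlyakov}, see also \cite[\S 5]{TU}. They show that \eqref{sparserate} cannot be improved, even for integration, when the nodes form a sparse grid or, more generally, lie mostly on certain webs of dyadic hyperplanes. Those results assume the geometry of the nodes. Here we derive geometric information from a bound on $\lambda(E)$ alone.

\subsection{Main results} \label{mainresult}
For $n \ge 3$, define
$$
H(n) := \left\{ \begin{array}{ll}
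(\log n)^{d-1} (\log\log n)^{-(d-2)} & \text{if } \alpha > 1-1/d, \\[2pt]
(\log n)^{\theta} & \text{if } \alpha \le 1-1/d,
\end{array} \right.
$$
where in the second case $\theta$ is any fixed number with $0<\theta<\alpha/(1-\alpha)$.

\begin{theorem} \label{thm1}
Let $d \ge 2$ and $0<\alpha<1$. There is a constant $C$, depending only on $d$, $\alpha$, and $\theta$, such that the following holds for every set $E \subset [0,1]^d$ of $n \ge 3$ points. If
\begin{equation} \label{threshold}
2^m \ge C \lambda(E)^C \frac{n}{H(n)},
\end{equation}
then at least half of the dyadic boxes of measure $2^{-m}$ contain no point of $E$. Moreover, there is a function $f \ge 0$ with $\|f\| \le 1$ that vanishes on $E$ and satisfies
\begin{equation} \label{fool}
\int_{[0,1]^d} f(x)\,dx \gtrsim \lambda(E)^{-C} \left( \frac{H(n)}{n} \right)^{\alpha} (\log n)^{d-1}.
\end{equation}
\end{theorem}

Samples on $E$ cannot distinguish $f$ from $-f$. Hence \eqref{fool} is a lower bound for the worst case error on the unit ball of $\mathcal{M}^\alpha$ of every method, linear or not, that uses these samples for integration or for approximation in $L^p$, $1 \le p \le \infty$.

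For random points we determine the order of $\log \lambda(E)$. In particular, $\lambda(E)$ grows faster than every power of $\log n$, and more slowly than every power of $n$.

\begin{theorem} \label{thm2}
Let $d \ge 2$ and $0<\alpha<1$, and let $E$ consist of $n$ independent uniformly random points of $[0,1]^d$. There are constants $c,C>0$, depending only on $d$ and $\alpha$, such that
$$
e^{c\sqrt{\log n \log\log n}} \le \lambda(E) \le e^{C\sqrt{\log n\log\log n}}
$$
with probability tending to $1$ as $n \to \infty$.
\end{theorem}

\begin{remark}[Sharpness]
Suppose that $\alpha>1-1/d$, and restrict attention to sets with $\lambda(E)$ below a large fixed constant. When $d=2$, the bounds \eqref{sparserate} and \eqref{fool} match. Thus the best error over these sets is $\sim n^{-\alpha}(\log n)^{1+\alpha}$, for integration and in every $L^p$. When $d \ge 3$, the bounds differ by the factor $(\log\log n)^{\alpha(d-2)}$, so the power of $\log n$ is sharp. For $\alpha<1-1/d$ we do not know the correct power.
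\end{remark}

\begin{remark}[Well distributed points]
For every $0<\alpha<1$, Theorem \ref{thm1} implies that $\lambda(E) \gtrsim (\log n)^c$ for some $c>0$ in each of the following cases: $E$ meets all dyadic boxes of measure at least $A/n$, or $E$ supports a cubature rule with worst case error at most $An^{-\alpha}(\log n)^{d-1}$. Here $A$ is fixed, and the implicit constant depends on it. The first case includes all $(t,m,d)$-nets in base $2$ with bounded $t$.
\end{remark}

\begin{remark}[Nonlinear interpolation] \label{nonlinear}
For $v : E \to \mathbb{R}$, let $\|v\|_E$ be the infimum of $\|f\|$ over the extensions $f$ of $v$. Any rule for extending data, linear or not, has Lipschitz constant at least $\lambda(E)$ as a map from $(\mathbb{R}^E,\|\cdot\|_E)$ to $\mathcal{M}^\alpha$. To see this, convolve the rule with a smooth, symmetric, compactly supported probability density on $\mathbb{R}^E$. The result is still an extension rule, its Lipschitz constant is no larger, and its derivative at any point is a linear extension rule. This linearization is well known, compare \cite{GK}. Thus our lower bounds apply to every interpolation method that is stable in the mixed H\"older norm.
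\end{remark}

\subsection{Organization}
Notation and two standard expansions are collected in \S\ref{preliminaries}. In \S\ref{tools} we prove the two lemmas behind Theorem \ref{thm1}, and in \S\ref{proofofmain} we combine them. Theorem \ref{thm2} is proved in \S\ref{random}, and \S\ref{discussion} lists some questions that remain open.

\section{Preliminaries} \label{preliminaries}
\subsection{Notation}
Dyadic intervals in $[0,1]$ are half open, except that those ending at $1$ are closed. A dyadic box $R$ with side lengths $2^{-j_1},\ldots,2^{-j_d}$ has \emph{shape} $(j_1(R),\ldots,j_d(R)) = (j_1,\ldots,j_d)$ and \emph{level} $\ell(R) = j_1+\cdots+j_d$. The boxes of one shape partition the cube, and there are $\binom{\ell+d-1}{d-1} \sim (\ell+1)^{d-1}$ shapes of level $\ell$. From now on $R$ and $S$ denote dyadic boxes, and $\chi_S$ is the indicator function of $S$.

For $z \in E$, let $1_z : E \to \mathbb{R}$ be the indicator of $z$. Every interpolation operator has the form $Qf = T(f|_E)$ for a linear map $T:\mathbb{R}^E \to \mathcal{M}^\alpha$, and $\|Tv\| \le \|Q\| \|v\|_E$, where $\|\cdot\|_E$ is defined in Remark \ref{nonlinear}. Since $Q$ is a nonzero projection, $\lambda(E) \ge 1$.

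\subsection{Sums of bumps}
Let $\psi(x) := \max\{0,1-|x|\}$. The norm of a product $g_1(x_1)\cdots g_d(x_d)$ is the product of the one-dimensional norms, and $\psi((x-z)/w)$ has one-dimensional norm at most $w^{-\alpha}$ for $0<w\le 1$. A mixed difference involves at most $2^d$ points. Therefore, if no two of the functions $f_i$ are nonzero at the same point, then
\begin{equation} \label{disjoint}
\Big\| \sum_i f_i \Big\| \le 2^d \max_i \|f_i\|.
\end{equation}

\begin{lemma} \label{synthesis}
Consider a family of functions on $[0,1]$, each assigned a level $j \ge 0$. Suppose that those of level $j$ are bounded by $1$ and have Lipschitz constant at most $2^{j+1}$, and that at most three of them are nonzero at any point. For a product $g(x) = g_1(x_1) \cdots g_d(x_d)$ of members of the family, let $\ell(g)$ be the sum of their levels. Then every finite sum satisfies
$$
\Big\| \sum_g \beta_g 2^{-\alpha \ell(g)} g \Big\| \lesssim \max_g |\beta_g|.
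$$
\end{lemma}

\begin{proof}
In one variable, $\sum_g 2^{-\alpha\ell(g)} |g(x)| \lesssim 1$ and, because $0<\alpha<1$,
$$
\sum_g 2^{-\alpha \ell(g)} |g(x)-g(x')| \lesssim \sum_{j \ge 0} 2^{-\alpha j} \min\{1,2^j|x-x'|\} \lesssim |x-x'|^\alpha.
$$
In $d$ variables, each mixed difference of the sum is bounded by $\max|\beta_g|$ times a product of $d$ sums of these two types.
\end{proof}

For a dyadic interval $I$, let $g_I(x) := \max\{0, 1 - 2\operatorname{dist}(x,I)/|I|\}$. For $R = I_1 \times \cdots \times I_d$, let $g_R(x) := g_{I_1}(x_1)\cdots g_{I_d}(x_d)$. Then $g_R=1$ on $R$, and Lemma \ref{synthesis} applies to these functions.

\subsection{The Haar expansion}
We use the tensor Haar expansion in the following form.

\begin{lemma} \label{haar}
There are linear functionals $a_S$ such that every $f \in \mathcal{M}^\alpha$ satisfies
$$
f = \sum_S a_S(f) \chi_S \quad \text{and} \quad |a_S(f)| \le |S|^\alpha \|f\|,
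$$
where the series converges absolutely at every point.
\end{lemma}

\begin{proof}
Let $P_j$ average a function of one variable over the dyadic intervals of length $2^{-j}$, and let $P_{-1}=0$. Define $a_S(f)$ to be the constant value on $S$ of $\bigotimes_{i} (P_{j_i(S)}-P_{j_i(S)-1}) f$. For $j \ge 1$, each value of $(P_j-P_{j-1})f$ is $\pm\frac12$ times an average of differences of $f$ with step $2^{-j}$. Applying this in each variable gives the bound on $a_S(f)$, and hence absolute convergence. The sum over the shapes with all $j_i \le J$ averages $f$ over dyadic cubes of side $2^{-J}$, so it tends to $f$.
\end{proof}

\subsection{Smolyak's Lemma} \label{faber}
For a dyadic rational $t \in [0,1]$, let $j(t)$ be the least $j \ge 0$ with $2^j t \in \mathbb{Z}$, and put $\phi_t(x) := \psi(2^{j(t)}(x-t))$. Let $c_t(f) := f(t)$ if $j(t)=0$, and otherwise let
$$
c_t(f) := f(t) - \tfrac12 \big( f(t-2^{-j(t)}) + f(t+2^{-j(t)}) \big).
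$$
The sum of $c_t(f)\phi_t$ over $j(t) \le J$ is the piecewise linear interpolant of $f$ with mesh $2^{-J}$. For a point $t \in [0,1]^d$ with dyadic rational coordinates, define $\phi_t$ and $c_t$ as tensor products. We say that $t$ has shape $(j(t_1),\ldots,j(t_d))$ and level $\ell(t) = \sum_i j(t_i)$. Each shape of level $\ell$ is shared by $\sim 2^\ell$ points, and the sum of their functions $\phi_t$ is at most $1$. Since $c_t(f)$ is an average of mixed differences with signs, we have
\begin{equation} \label{fabereq}
f = \sum_t c_t(f)\phi_t, \qquad |c_t(f)| \le 2^{-\alpha\ell(t)}\|f\|, \qquad \|\phi_t\| \le 2^{\alpha\ell(t)},
\end{equation}
where the series converges absolutely and uniformly.

\begin{proof}[Proof of Lemma \ref{smolyak}]
Take the grid $\{t : \ell(t) \le m\}$, and set $Q_mf := \sum_{\ell(t) \le m} c_t(f)\phi_t$. This uses only values of $f$ on the grid. It interpolates them because $\phi_t$ vanishes on the grid when $\ell(t)>m$. Lemma \ref{synthesis} and \eqref{fabereq} give $\|Q_m\| \lesssim 1$, and summing the omitted terms gives $\|f-Q_mf\|_{L^\infty} \lesssim 2^{-\alpha m}m^{d-1}\|f\|$.
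\end{proof}

\section{Testing an interpolation operator} \label{tools}
\subsection{Summary}
Fix a set $E$ of $n \ge 3$ points, write $\lambda = \lambda(E)$, and let $Q$ be an interpolation operator with $\|Q\| \le 2\lambda$. We will integrate $Qg_R$ against a measure on $E$, for many boxes $R$ at once. Lemma \ref{matrix} bounds the Haar coefficients of the functions $Qg_R$, and Lemma \ref{measures} supplies the measures.

\subsection{The matrix of the operator}
Define
$$
u_{S,R} := |S|^{-\alpha} |R|^\alpha a_S(Qg_R) \quad \text{and} \quad \sigma_R := \sup_S |u_{S,R}|.
$$

\begin{lemma} \label{matrix}
We have
$$
\sup_S \sum_R |u_{S,R}| \lesssim \lambda, \qquad \sup_R \sigma_R \lesssim \lambda, \qquad \text{and} \qquad \sum_R \sigma_R \lesssim \lambda n.
$$
\end{lemma}

\begin{proof}
For any finite set of boxes and any choice of signs, Lemmas \ref{haar} and \ref{synthesis} give
$$
\Big| \sum_R \pm u_{S,R} \Big| \le \Big\| Q \sum_R \pm |R|^\alpha g_R \Big\| \lesssim \lambda.
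$$
This proves the first two bounds. Each row $(u_{S,R})_R$ is a linear combination of the $n$ vectors $(|R|^\alpha g_R(z))_R$, $z \in E$, so the rows span a subspace $Y \subset \ell^1$ of dimension at most $n$. By Auerbach's lemma, see \cite{Wojtaszczyk}, $Y$ has a basis of unit vectors $y_i$ in which the coefficients of each $y \in Y$ are at most $\|y\|_1$ in absolute value. Hence $\sigma_R \lesssim \lambda \sum_i |y_i(R)|$, and summing over $R$ gives the third bound.
\end{proof}

\subsection{Definition of the test measures}
Fix an exponent $0 \le q < 1-\alpha$. When $\alpha>1-1/d$ we will only need $q=0$. Let $\nu(S) := \#(E \cap S)$, with the convention that $0^q=0$ even for $q=0$. Our goal is to estimate
$$
W := \sum_S |S|^\alpha \nu(S)^q.
$$
By H\"older's inequality, the boxes of one shape of level $\ell$ satisfy
\begin{equation} \label{oneshape}
\sum_S \nu(S)^q \le n^q \min\{2^\ell,n\}^{1-q}.
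\end{equation}
In particular, $W \lesssim n^{1-\alpha}(\log n)^{d-1}$ is finite.

Let $D \ge 1$ be an integer to be chosen later; the implicit constants will not depend on it. Set
$$
k := 2^D, \qquad b := \lceil 1/\alpha \rceil, \qquad h_1 := \lceil \log_2 n + \alpha^{-1}\log_2 \log n \rceil.
$$
Dividing each side of $R$ into $k$ equal parts gives $k^d$ dyadic boxes, which we call the \emph{cells} of $R$. Let $\mu_R$ be the measure on $E \cap R$ that distributes the mass $\nu(V)^q$ equally among the points of $E \cap V$, for each cell $V$. Let $M_R$ be its total mass. If $S$ meets at most $N$ cells of $R$, then
\begin{equation} \label{cells}
\mu_R(S) = \sum_{V : \nu(V)>0} \nu(V)^{q-1}\nu(V \cap S) \le \sum_V \nu(V\cap S)^q \le N^{1-q} \nu(S)^q.
\end{equation}
In particular, $M_R \le k^d \nu(R)^q$.

We call $R$ \emph{admissible} if it meets $E$, if $j_i(R) \ge bD$ for all $i$, and if $\ell(R)+dD \le h_1$. In that case, let $\hat{R} \supset R$ be the dyadic box whose sides are $k^b$ times as long as those of $R$. We put two admissible boxes in the same \emph{class} if they have the same $\hat{R}$ and differ by a translation through an even number of side lengths in each coordinate. There are at most $2^d$ classes for each $\hat{R}$. In each class, choose one box that maximizes $M_R$ and call it the \emph{leader}.

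\begin{definition}
Let $\mathcal{F}$ be the finite set of admissible boxes that are not leaders. For $R \in \mathcal{F}$ with leader $R^*$, define
$$
\tau_R := \mu_R - \frac{M_R}{M_{R^*}} \mu_{R^*}.
$$
We say that $S$ is \emph{thin} for $R$ if $j_i(S) \ge j_i(R)+D$ for some $i$.
\end{definition}

\subsection{Properties of the test measures}

\begin{lemma} \label{measures}
For every $R \in \mathcal{F}$ and every dyadic box $S$ the following hold.
\begin{enumerate}[\rm (i)]
\item We have $\int g_R \, d\tau_R = M_R$, and $\tau_R$ has total variation at most $2k^d\nu(R)^q$.
\item We have $|\tau_R(S)| \le 2k^d \nu(S)^q$. If $S$ is thin for $R$, then $|\tau_R(S)| \le 2k^{(d-1)(1-q)}\nu(S)^q$.
\item If $j_i(S) \le j_i(R)-bD$ for all $i$, then $\tau_R(S)=0$.
\end{enumerate}
Moreover, for a constant $C$ independent of $D$,
\begin{equation} \label{gain}
\sum_{R \in \mathcal{F}} |R|^\alpha M_R \ge (k^{d\alpha}-2^d) W - C k^{d\alpha} D \, n^{1-\alpha}(\log n)^{d-2}.
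\end{equation}
\end{lemma}

\begin{proof}
In some coordinate, $R$ and $R^*$ are separated by at least one side length, so $g_R=0$ on $R^*$. This gives (i). A thin box meets at most $k^{d-1}$ cells of $R$ and at most $k^{d-1}$ cells of $R^*$. Since $M_R \le M_{R^*}$, (ii) follows from \eqref{cells}. In (iii), the box $S$ either contains $\hat{R}$ or is disjoint from it, while $\tau_R$ is supported in $\hat{R}$ and has total mass zero.

It remains to prove \eqref{gain}. Suppose that a dyadic box $V$ meets $E$, has $j_i(V) \ge (b+1)D$ for all $i$, and has $\ell(V) \le h_1$. Then $V$ is a cell of exactly one admissible box $R$, and $|R| = k^d|V|$. Therefore
$$
\sum_{R \text{ admissible}} |R|^\alpha M_R = k^{d\alpha}(W-W'),
$$
where $W'$ is the contribution to $W$ of all other boxes. At level $\ell$ there are $\lesssim D(\ell+1)^{d-2}$ shapes with some $j_i<(b+1)D$. Using \eqref{oneshape} and $1-q>\alpha$, we obtain
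\begin{align*}
W' &\lesssim D\sum_{\ell \ge 0} (\ell+1)^{d-2} 2^{-\alpha\ell} n^q \min\{2^\ell,n\}^{1-q} + \sum_{\ell>h_1} (\ell+1)^{d-1}2^{-\alpha\ell} n \\
&\lesssim D\, n^{1-\alpha}(\log n)^{d-2}.
\end{align*}
Finally, since $b\alpha \ge 1$, each leader $R$ satisfies
$$
|R|^\alpha M_R \le k^{-db\alpha} |\hat{R}|^\alpha \, k^d \nu(\hat{R})^q \le |\hat{R}|^\alpha \nu(\hat{R})^q.
$$
Thus the leaders contribute at most $2^d W$ in total.
\end{proof}

\section{Proof of main result} \label{proofofmain}
\subsection{Summary}
We expand the left hand side of \eqref{gain} using the interpolation property. The thin boxes contribute $\lesssim \lambda k^{(d-1)(1-q)}W$. If $d\alpha>(d-1)(1-q)$ and $k$ is large, this is much smaller than $k^{d\alpha}W$. The other boxes are either large, in which case there are few of them, or have one of few shapes, in which case we use the bound on $\sum_R \sigma_R$.

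\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of Theorem \ref{thm1}]
Write $L := (\log n)^{d-1}$ and $J := \log\log n$. The main step is the estimate
\begin{equation} \label{key}
\sum_{S : S \cap E \neq \emptyset} |S|^\alpha \lesssim \lambda^{C} L \left( \frac{n}{H(n)} \right)^{1-\alpha}.
\end{equation}
The left hand side is at most $W$, so by \eqref{oneshape} we may assume that $n$ is large.

If $\alpha>1-1/d$, take $q=0$ and choose an integer $h$ with $2^h \sim n/H(n)$. If $\alpha \le 1-1/d$, then $(d-1)(1-\alpha) \ge \alpha$, so we can fix $0<q<1-\alpha$ with
\begin{equation} \label{chooseq}
\theta(1-\alpha) < (d-1)(1-q-\alpha) < \alpha;
\end{equation}
in this case choose $h$ with $2^h \sim n/L$. In both cases
$$
\gamma := d\alpha-(d-1)(1-q) > 0 \quad \text{and} \quad 1 \le h_1-h \lesssim J.
$$

The measure $\tau_R$ is supported on $E$, where $Qg_R=g_R$. By Lemma \ref{measures}(i) and Lemma \ref{haar},
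\begin{equation} \label{identity}
\sum_{R \in \mathcal{F}} |R|^\alpha M_R = \sum_{R \in \mathcal{F}} |R|^\alpha \int Qg_R \, d\tau_R = \sum_{R \in \mathcal{F}} \sum_S u_{S,R} |S|^\alpha \tau_R(S).
\end{equation}
We divide the pairs $(S,R)$ into three cases, and bound the sum of the absolute values of the terms in each case.

\subsubsection*{Case 1: $S$ is thin for $R$}
We apply Lemma \ref{measures}(ii), and sum first over $R$ using the first bound of Lemma \ref{matrix}. These pairs contribute at most
$$
C_1 \lambda k^{(d-1)(1-q)} W,
$$
where $C_1$ is independent of $D$.

\subsubsection*{Case 2: $S$ is not thin for $R$, and $\ell(S)<h$}
Again we sum first over $R$. By Lemma \ref{measures}(ii) and \eqref{oneshape}, the contribution is
$$
\lesssim \lambda k^d \sum_{\ell(S)<h} |S|^\alpha \nu(S)^q \lesssim \lambda k^d L\, n^q 2^{(1-q-\alpha)h}.
$$

\subsubsection*{Case 3: $S$ is not thin for $R$, and $\ell(S) \ge h$}
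Fix $R$ and the level $\ell=\ell(S)$. The integers $e_i := j_i(R)+D-j_i(S)$ are positive, and their sum is
$$
\ell(R)+dD-\ell \le h_1-h.
$$
By Lemma \ref{measures}(iii), $\tau_R(S)$ vanishes unless $e_i<(b+1)D$ for some $i$. Hence only $\lesssim DJ^{d-2}$ shapes of level $\ell$ contribute. For each shape, the sum of $|\tau_R(S)|$ is at most $2k^d\nu(R)^q$, by Lemma \ref{measures}(i). After summing over $\ell \ge h$, we find that the contribution of this case is
$$
\lesssim k^d D J^{d-2} 2^{-\alpha h} \sum_R \sigma_R \nu(R)^q,
$$
where $R$ is restricted to $h < \ell(R)+dD \le h_1$. Each point lies in $\lesssim JL$ such boxes, so $\sum_R \nu(R) \lesssim nJL$. By H\"older's inequality and Lemma \ref{matrix},
$$
\sum_R \sigma_R \nu(R)^q \le \Big( \sum_R \sigma_R \Big)^{1-q} \Big( \sum_R \sigma_R \nu(R) \Big)^q \lesssim \lambda n (JL)^q.
$$

\subsubsection*{Combining the cases}
Let $D \ge 1$ be the least integer such that $k^\gamma \ge 2(2^d+C_1\lambda)$. Then $k \lesssim \lambda^{1/\gamma}$, and
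$$
k^{d\alpha}-2^d-C_1\lambda k^{(d-1)(1-q)} \ge \tfrac12 k^{d\alpha}.
$$
Since $W$ is finite, \eqref{gain} and \eqref{identity} yield
\begin{equation} \label{Wbound}
W \lesssim \lambda^{1+(d+1)/\gamma} \Big( n^{1-\alpha}(\log n)^{d-2} + L n^q 2^{(1-q-\alpha)h} + n 2^{-\alpha h} L^q J^{d-2+q} \Big).
\end{equation}
We claim that each term in the parentheses is $\lesssim L(n/H(n))^{1-\alpha}$. For the first term this amounts to $H(n)^{1-\alpha} \lesssim \log n$. That holds because $(d-1)(1-\alpha)<1$ when $\alpha>1-1/d$, and $\theta(1-\alpha)<1$ otherwise. When $q=0$, the other two terms are both $\sim L(n/H(n))^{1-\alpha}$ by the choice of $h$. When $q>0$, they are
$$
\lesssim L n^{1-\alpha} (\log n)^{-(d-1)(1-q-\alpha)} J^{d-1},
$$
and the claim follows from \eqref{chooseq}. This proves \eqref{key}.

Now suppose that $m$ satisfies \eqref{threshold} with a sufficiently large constant. Then $m \gtrsim \log n$, so there are $\gtrsim 2^m L$ dyadic boxes of level $m$. By \eqref{key}, the proportion of them that meet $E$ is
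$$
\lesssim \lambda^{C} \left( \frac{n}{2^m H(n)} \right)^{1-\alpha},
$$
where $C$ is the constant in \eqref{key}. This proportion is at most $1/2$ if the constant in \eqref{threshold} is large enough.

Finally, take the least $m$ that satisfies \eqref{threshold}. If $t(R)$ is the center of $R$, then $\phi_{t(R)}$ vanishes outside the interior of $R$ and has integral $2^{-d}|R|$. Set
$$
f := c\, 2^{-\alpha m} \sum_{\ell(R)=m,\ R \cap E = \emptyset} \phi_{t(R)}.
$$
By Lemma \ref{synthesis}, $\|f\| \le 1$ for a suitable constant $c>0$. The function $f$ is nonnegative, vanishes on $E$, and has integral $\gtrsim 2^{-\alpha m} L$. This is \eqref{fool}.
\end{proof}

\section{Random samples} \label{random}
\subsection{Summary}
In this section we prove Theorem \ref{thm2}. Let $X_1,\ldots,X_n$ be the random points, which are almost surely distinct, and put
$$
\Theta := \sqrt{\log n \log\log n}.
$$
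We assume that $n$ is large, and the other parameters are defined afresh. The lower bound comes from computing a trace, as is customary for projection constants \cite{Wojtaszczyk}. For the upper bound we use the embedding of \cite{Marshall2} to approximate $f$, and then correct the approximation at the nodes.

\subsection{Proof of the lower bound}

\begin{lemma} \label{trace}
For every set $E$ of $n$ points and every $m \ge 1$,
$$
n \lesssim \lambda(E)\, m^{d-1} \Big( 2^m + 2^{-\alpha m} \sum_{z \in E} \|1_z\|_E \Big).
$$
\end{lemma}

\begin{proof}
Let $Qf = T(f|_E)$ be an interpolation operator. By \eqref{fabereq},
$$
n = \sum_{z \in E} (T1_z)(z) = \sum_{z \in E} \sum_t c_t(T1_z)\phi_t(z) = \sum_t c_t(Q\phi_t).
$$
Each of the $\lesssim 2^m m^{d-1}$ terms with $\ell(t) \le m$ is at most $\|Q\|$. Each remaining term is at most $\|Q\| 2^{-\alpha\ell(t)} \sum_z \phi_t(z)\|1_z\|_E$. Summing these over each shape, and then over the shapes of level greater than $m$, completes the proof.
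\end{proof}

A single bump extends a typical $1_z$ with norm about $n^\alpha$. We can do much better by pushing the error along a tree, an idea that is familiar from the study of sparse random matrices, see \cite{GMM}.

\begin{lemma} \label{spike}
For large $n$, we have $\mathbb{E}\|1_{X_1}\|_E \le n^\alpha e^{-\alpha\Theta/30}$.
\end{lemma}

\begin{proof}
Set
$$
k := e^{\Theta/20}, \qquad r := \Big\lfloor \frac{\log n}{2\Theta} \Big\rfloor, \qquad N := \Big\lfloor \frac{\log_2 n}{10} \Big\rfloor, \qquad \eta := n^{-4/5},
$$
so that $n^{1/40-o(1)} \le k^r \le n^{1/40}$. For $\kappa \in \{k,1/k\}$, define
$$
K(x_1,x_2) := \frac1N \sum_{i=0}^{N-1} \psi\Big( \frac{n x_1}{\kappa 2^i} \Big) \psi(2^i x_2).
$$
Then $0 \le K \le 1 = K(0)$, and $K=0$ unless $|x_1|<\eta$. Each translate of $K$, viewed as a function on $[0,1]^d$, has norm at most $(n/\kappa)^\alpha$. If $NK>j$ for an integer $j \ge 0$, then at least $j+1$ terms are nonzero, so $|x_1|<\kappa2^i/n$ and $|x_2|<2^{-i-j}$ for some $i$. Thus the set $\{NK>j\}$ has area at most $4N\kappa2^{-j}/n$, and consequently
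\begin{equation} \label{kernel}
n \int_{K>0} dx \le 4N\kappa \quad \text{and} \quad n\int_{K>0} 2^{NK(x)/2} dx \le 20N\kappa.
\end{equation}

For $1 \le s \le 3r$, define $K_s$ on $\mathbb{R}^d$ as follows. Use $\kappa=k$ if $s \le r$, and $\kappa=1/k$ if $s>r$. Let $K_s(x) := K(x_1,x_2)$ for odd $s$, and $K_s(x) := K(x_2,x_1)$ for even $s$. The coordinate in the first slot is the \emph{narrow coordinate} of step $s$.

A \emph{path} of length $s$ is a sequence of indices $\pi = (i_0,\ldots,i_s)$ with $i_0=1$ and $i_j \neq i_{j-1}$, whose weight
$$
\omega(\pi) := \prod_{j=1}^s K_j(X_{i_j}-X_{i_{j-1}})
$$
is positive. Its endpoint is $X_\pi := X_{i_s}$. Summing over the paths of length $s$, define
$$
v_s := \sum_\pi \omega(\pi) 1_{X_\pi} \quad \text{and} \quad f_s := \sum_\pi \omega(\pi) K_{s+1}(\,\cdot - X_\pi).
$$
Since $K_{s+1}(0)=1$, we have $f_s = v_s+v_{s+1}$ on $E$. Therefore
\begin{equation} \label{telescope}
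\sum_{s=0}^{3r-1} (-1)^s f_s = 1_{X_1} \pm v_{3r} \quad \text{on } E.
\end{equation}
We now show that three events are likely.

\subsubsection*{The paths stay apart}
Let $A_s$ be the following event: in the narrow coordinate of step $s+1$, the endpoint of each path of length $s$ differs by at least $2\eta$ from the endpoint of every other path of length at most $s$. The event $A_0$ always holds.

Suppose that $A_0,\ldots,A_{s-1}$ hold. We claim that distinct paths of length at most $s$ have distinct endpoints. For lengths less than $s$ this is immediate. The endpoint of a path of length $s$ differs by less than $\eta$ from the preceding point of that path, in the narrow coordinate of step $s$, and it is not equal to that point. By $A_{s-1}$, it therefore cannot be the endpoint of a shorter path, or of another path of length $s$. This proves the claim.

Thus, if $A_s$ is the first of these events to fail, it is violated by paths $\pi \neq \pi'$ that share an initial segment and otherwise use distinct indices. Here $\pi$ has length $s$, and its last index does not occur in $\pi'$. Given all other points, $X_\pi$ must lie in a $2\eta \times 4\eta$ rectangle in the first two coordinates. We sum over the indices and integrate out the points one at a time, starting with $X_\pi$ and always removing a leaf. The point $X_\pi$ contributes a factor $8n\eta^2$. By \eqref{kernel}, each of the at most $6r$ other points different from $X_1$ contributes at most $4Nk \le k^2$. There are at most $(3r)^3$ choices for the lengths of $\pi$, $\pi'$, and their common segment. Hence the probability that some $A_s$ with $s<3r$ fails is at most
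$$
8(3r)^3 n\eta^2 k^{12r} \le n^{-1/4}.
$$
If none fails, then the claim shows that no path repeats an index.

\subsubsection*{The paths die out}
By \eqref{kernel}, the expected number of paths of length $3r$ with distinct indices is at most $(4Nk)^r(4N/k)^{2r} \le k^{-r/2}$.

\subsubsection*{The weights decay}
Consider the sum of $\prod_{j=1}^r 2^{NK_j(X_{i_j}-X_{i_{j-1}})/2}$ over the paths of length $r$ with distinct indices. By \eqref{kernel}, its expectation is at most $(20Nk)^r \le k^{2r}$. So, with probability at least $1-k^{-r}$, every term is at most $k^{3r}$. In that case the inequality of arithmetic and geometric means shows that each of these paths has
$$
\omega(\pi) \le \Big( \frac{6\log_2 k}{N} \Big)^r \le (\log n)^{-r/3} \le k^{-2}.
$$

\subsubsection*{Conclusion}
All three events occur with probability at least $1-n^{-1/100}$. When they do, $v_{3r}=0$, the terms of each $f_s$ have disjoint supports, and every path of length at least $r$ has weight at most $k^{-2}$. By \eqref{disjoint},
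$$
\|f_s\| \le 2^d \max\{ (n/k)^\alpha, k^{-2}(nk)^\alpha \} = 2^d (n/k)^\alpha,
$$
and \eqref{telescope} gives $\|1_{X_1}\|_E \lesssim r(n/k)^\alpha$.

On the exceptional event we use a single bump in one coordinate. This gives $\|1_{X_1}\|_E \le \Delta^{-\alpha}$, where
$$
\Delta := \max_{j=1,2} \ \min_{i>1} |X_{1,j}-X_{i,j}|.
$$
By the independence of the coordinates, $\mathbb{P}(n\Delta<u) \le 4u^2$ for all $u>0$, and so $\mathbb{E}(n\Delta)^{-2\alpha} \lesssim 1$. By the Cauchy--Schwarz inequality, the exceptional event contributes $\lesssim n^{\alpha-1/200}$ to the expectation. Since $r(n/k)^\alpha = r n^\alpha e^{-\alpha\Theta/20}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm2}]
By Lemma \ref{spike} and Markov's inequality,
$$
\sum_{z \in E} \|1_z\|_E \le n^{1+\alpha}e^{-\alpha\Theta/40}
$$
with probability tending to $1$. Applying Lemma \ref{trace} with $2^m \sim ne^{-\alpha\Theta/80}$ gives $\lambda(E) \gtrsim e^{\alpha\Theta/80}(\log n)^{1-d}$.
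\end{proof}

\subsection{Proof of the upper bound}
We use two published results. The first is the embedding $\Psi:[0,1]^d \to \mathbb{R}^p$ at scale $m$ from \cite[\S 3]{Marshall2}, where $p \lesssim 2^m m^{d-1}$. Each vector $\Psi(x)$ has $\lesssim m^{d-1}$ nonzero entries, whose magnitudes lie between $2^{-d/2}$ and $1$. For a uniformly random point $X$, we have $\mathbb{E}\,\Psi(X)\Psi(X)^\top = 2^{-m}I$. Finally, for each $f \in \mathcal{M}^\alpha$ there is $w \in \mathbb{R}^p$ such that
\begin{equation} \label{embed}
\sup_x |f(x)-\langle w,\Psi(x)\rangle| \lesssim 2^{-\alpha m}m^{d-1}\|f\|.
\end{equation}

The second is the matrix Chernoff inequality \cite{Tropp}. Let $G$ be a sum of independent positive semidefinite $p \times p$ matrices of norm at most $\rho$, and suppose that $\mathbb{E}G=I$. Then for $0<u<1$,
$$
\mathbb{P}(\|G-I\|_{2\to2}>u) \le 2pe^{-u^2/(3\rho)}.
$$
The passage from this $\ell^2$ bound to a uniform bound in the first step below is similar to an argument of Dai and Prymak \cite[\S 6]{DP}.

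\begin{proof}[Proof of the upper bound in Theorem \ref{thm2}]
Put $k := e^\Theta$. We construct an interpolation operator in three steps.

\subsubsection*{Step 1: Approximation}
Let $m$ be the largest integer with $2^m m^{d-1} \le n/k^3$, and define
$$
G := \frac{2^m}{n}\sum_{i=1}^n \Psi(X_i)\Psi(X_i)^\top \quad \text{and} \quad Bf := \frac{2^m}{n}\sum_{i=1}^n f(X_i)\Psi(X_i).
$$
The Chernoff inequality applies with $\rho \lesssim k^{-3}$, so $\|G-I\|_{2\to2} \le 1/k$ with probability tending to $1$. Assume that this holds. Since $|\Psi_j| \le 2^{d/2}\Psi_j^2$ and $G_{jj} \le 2$, we have $\|Bf\|_\infty \lesssim \max_E|f|$. Since $Gw = B\langle w,\Psi\rangle$, it follows that $\|G\|_{\infty\to\infty} \lesssim m^{d-1}$. Hence
$$
\|(I-G)^j\|_{\infty\to\infty} \le \min\{ (Cm^{d-1})^j, \sqrt{p}\,k^{-j} \}.
$$
We sum the Neumann series for $G^{-1}$, using the first bound for $j \le (\log n)/\Theta$ and the second for larger $j$. This gives $\|G^{-1}\|_{\infty\to\infty} \le e^{O(\Theta)}$. The linear map $f \mapsto \tilde{f} := \langle G^{-1}Bf,\Psi\rangle$ depends only on $f|_E$, and it fixes every function $\langle w,\Psi\rangle$. By \eqref{embed},
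$$
\sup_x |f(x)-\tilde{f}(x)| \le e^{O(\Theta)}n^{-\alpha}\|f\|.
$$

\subsubsection*{Step 2: Smoothing}
Let
$$
F := \sum_{\ell(t) \le \log_2 n} c_t(\tilde{f})\phi_t.
$$
Every coefficient in this sum satisfies $|c_t(\tilde{f})-c_t(f)| \le e^{O(\Theta)}n^{-\alpha}\|f\|$, and $n^{-\alpha} \le 2^{-\alpha\ell(t)}$. By Lemma \ref{synthesis} and \eqref{fabereq},
\begin{equation} \label{smooth}
\|F\| \le e^{O(\Theta)}\|f\| \quad \text{and} \quad \|f-F\|_{L^\infty} \le e^{O(\Theta)}n^{-\alpha}\|f\|.
\end{equation}

\subsubsection*{Step 3: Correction}
Let $N := \lceil \log_2(nk) \rceil$. For $z \in E$ and $0 \le i \le N$, define
$$
U_i(z) := \{ x : |x_1-z_1|<2^{-i}, \ |x_2-z_2|<2^{i-N} \}.
$$
We claim that, with probability tending to $1$, each $z \in E$ has an index $i(z)$ such that $U_{i(z)}(z)$ contains no other point of $E$.

The indices $i$ for which $U_i(X_1)$ contains a given point form an interval. The probability that $X_2$ lies in $U_i(X_1)$ for all $i$ in a given interval of $l$ indices, conditioned on $X_1$, is at most $8 \cdot 2^{-N-l}$. Suppose that every $U_i(X_1)$ contains another sample point. Choosing points greedily from left to right, we can partition $\{0,\ldots,N\}$ into intervals that are covered in this way by distinct points. With $\xi := 8n2^{-N} \le 8/k$, the probability of this event is at most
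$$
\sum_{s=1}^{N+1} \binom{N}{s-1} \xi^s 2^{-N-1} \le \xi(1+\xi)^N 2^{-N} = o(1/n).
$$
The claim follows by a union bound.

Now define
$$
\beta_z(x) := \psi\big(2^{i(z)+1}(x_1-z_1)\big)\, \psi\big(2^{N-i(z)+1}(x_2-z_2)\big).
$$
Then $\beta_z=1_z$ on $E$, and $\|\beta_z\| \le 2^{\alpha(N+2)}$. Two of these functions with the same value of $i(z)$ are never nonzero at the same point. Therefore
$$
Qf := F + \sum_{z \in E} \big(f(z)-F(z)\big)\beta_z
$$
is an interpolation operator, and \eqref{disjoint} and \eqref{smooth} give
$$
\|Qf\| \le e^{O(\Theta)}\big( 1+(N+1)2^{\alpha(N+2)}n^{-\alpha} \big)\|f\| \le e^{O(\Theta)}\|f\|. \qedhere
$$
\end{proof}

\section{Discussion} \label{discussion}
Sparse grids are inefficient for integration because they leave most dyadic boxes of measure about $(\log n)^{d-1}/n$ with no node in their interior. Theorem \ref{thm1} shows that for $\alpha>1-1/d$ this is a consequence of bounded linear interpolation, up to a power of $\log\log n$ when $d \ge 3$. Theorem \ref{thm2} measures what is lost by using random nodes instead.

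Several questions remain. The threshold $1-1/d$ comes from comparing the gain $k^{d\alpha}$ in \eqref{gain} with the number $k^{d-1}$ of cells that a thin box can meet. We do not know whether the conclusion really changes at this value. The power of $\log\log n$ arises in Case 3, from boxes $S$ that are comparable to $R$ in some directions and much longer in others. Test measures with cancellation in each variable separately might remove it. Our arguments also exclude $\alpha=1$, where Lemma \ref{synthesis} fails.

Finally, the lower bounds use the fact that $Qf$ agrees with $f$ at the nodes. It would be interesting to know the best rates for linear sampling methods that are bounded on $\mathcal{M}^\alpha$ but are not required to interpolate.

\end{document}
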